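# On the Maximal Number of Linear Regions of Input Convex Neural Networks: Exact Counts and Sharp Asymptotics

Claude

*Autonomous unpublished manuscript*

## Abstract

The benefit of depth for ReLU networks is classically measured by the maximal number of linear regions, which has order $n^{dL}$ for $L$ hidden layers of width $n$ on $\mathbb{R}^d$. The folding construction behind this estimate uses negative weights, so it does not apply to input convex neural networks (ICNNs). On the real line, ICNNs have only linearly many regions. We show that the line is the only exception. For every fixed $d\ge2$ and $L$, the maximal number of linear regions of an ICNN of width $n\to\infty$ is asymptotic to

$$\frac{2^{L-1}}{d!\,((d-1)!)^{L-1}}\;n^{(d-1)L+1}.$$

When all skip connections are allowed, we obtain the exact maximum in the plane, for all depths and widths. In particular, an ICNN with two inputs and $N$ hidden units can have $2^N$ linear regions. The asymptotic value is attained even by networks with nonnegative weights and no skip connections.

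## 1 Introduction

Input convex neural networks (Amos et al., 2017) are ReLU networks whose hidden units have nonnegative outgoing weights. This constraint makes the output convex, and ICNNs have become a standard model for convex functions in optimal control (Chen et al., 2019) and optimal transport (Makkuva et al., 2020). However, it is not well understood how much of the power of depth survives the constraint.

A basic way to quantify this power is *the maximal number of linear regions* of an architecture. Consider unconstrained networks with $L$ hidden layers of width $n$ on $\mathbb{R}^d$. For fixed $d$ and $L$, this number has order $n^{dL}$, and it grows exponentially with depth (Pascanu et al., 2013; Montúfar et al., 2014; Raghu et al., 2017; Serra et al., 2018). The same quantity has been studied for convolutional networks (Xiong et al., 2020) and graph networks (Chen et al., 2022).

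For ICNNs, the known results mostly describe limitations. A network can represent convex functions that no ICNN of the same architecture represents (Gagneux et al., 2025). The maximum of many numbers requires linear depth (Bakaev et al., 2025), and ICNNs need exponentially more parameters than convex maxout networks to approximate quadratic functions (Hundrieser et al., 2026). On the positive side, Chen et al. (2019) observed that $N$ units can give $2^N$ regions, but their shallow example needs at least $N$ inputs. Balakin et al. (2025) studied extremal face numbers for shallow networks in a related maxout model. To our knowledge, for deep ICNNs in fixed dimension $d\ge2$, no bounds were known between the polynomial count of a single hyperplane arrangement and the exponential bound for unconstrained networks.

Our main contribution is to close this gap. Put $B_d(n)=\sum_{i=0}^d\binom ni$. We prove that an ICNN with widths $\underline n=(n_1,\dots,n_L)$ has at most

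$$N_d(\underline n)=1+\sum_{l=1}^{L}\bigl(B_d(n_l)-1\bigr)\prod_{i<l}2B_{d-1}(n_i-1) \tag{1.1}$$

linear regions (Theorem 1). For every $d\ge2$, this bound is asymptotically attained as the widths grow, including its leading constant. With all skip connections, it is attained exactly when $d=2$, and also when $d\ge2$ and the widths are at most $d$ (Theorems 2 and 3). Thus the sign constraint costs one input dimension in every hidden layer except the last. Convexity of the output alone does not cause this loss (Proposition 1). We also obtain an exponential separation between deep ICNNs and unconstrained networks of smaller depth (Theorem 4).

The upper bound rests on the classical fact that a convex surface meets few chambers of a hyperplane arrangement; see Aronov et al. (1993) for such zones. The lower bound uses the principle of Montúfar et al. (2014) that a many-to-one layer copies the regions of later layers. The main new step is to turn any fold of $\mathbb{R}^{d-1}$ into a fold of $\mathbb{R}^d$ with positive weights and twice as many sheets. This is analogous to the observation of Smale (1976) that competitive systems can carry arbitrary dynamics of one dimension less.

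## 2 Preliminaries and background

A ReLU network on $\mathbb{R}^d$ with widths $\underline n=(n_1,\dots,n_L)$, where $n_l\ge1$, is given by

$$g_l(x)=A_lx+b_l+\sum_{i<l}W_{l,i}\,z_i(x),\qquad z_l=\mathrm{ReLU}(g_l)\in\mathbb{R}^{n_l}. \tag{2.1}$$

Its output is a scalar function $F=g_{L+1}$ of the same form. We write $g_{l,j}$ and $z_{l,j}$ for the entries. We consider three classes of output functions.

- $\mathcal H_d^{\mathrm{dense}}(\underline n)$: all entries of all $W_{l,i}$ are nonnegative.
- $\mathcal H_d^{\mathrm{icnn}}(\underline n)$: in addition, $W_{l,i}=0$ for $i<l-1$. This is the model of Amos et al. (2017).
- $\mathcal H_d^{\mathrm{mon}}(\underline n)$: in addition, $A_1\ge0$ entrywise and $A_l=0$ for $l\ge2$. These networks have nonnegative weights and no skip connections.

Thus $\mathcal H^{\mathrm{mon}}\subset\mathcal H^{\mathrm{icnn}}\subset\mathcal H^{\mathrm{dense}}$. In each class, all $g_{l,j}$, all $z_{l,j}$ and $F$ are convex.

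Let $F$ be convex and piecewise linear, and let $\ell$ be an affine function that agrees with $F$ on a nonempty open set. Then $\ell\le F$, so the set $\{F=\ell\}$ is convex. We call it *a linear region of* $F$. The linear regions cover $\mathbb{R}^d$. We denote their number by $c(F)$ and put $c(\mathcal H)=\max_{F\in\mathcal H}c(F)$.

We shall use the following observation.

> $(*)$ If a combination of convex functions with positive coefficients is affine on a convex set, then each of these functions is affine on that set.

Indeed, each of them is then both convex and concave there.

### 2.1 The number of linear regions for unconstrained networks

The *chambers* of a hyperplane arrangement are the connected components of its complement. An arrangement of $n$ hyperplanes in $\mathbb{R}^d$ has at most $B_d(n)$ chambers, with equality in general position (Zaslavsky, 1975).

We say that a function *changes sign* on a set if it takes both a positive and a negative value there. For any network (2.1), we define families $\mathcal C_l$ of disjoint open convex *cells* as follows. Put $\mathcal C_0=\{\mathbb{R}^d\}$. On a cell $C\in\mathcal C_{l-1}$, all $g_{l,j}$ are affine, and each one that changes sign on $C$ defines a hyperplane. The family $\mathcal C_l$ consists of the open pieces into which these hyperplanes divide the cells $C$.

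All units of the first $l$ layers are affine on each cell of $\mathcal C_l$, and the union of these cells is dense. Hence, for a convex output $F$,

$$c(F)\le|\mathcal C_L|\le\prod_{l=1}^LB_d(n_l). \tag{2.2}$$

For a function that need not be convex, linear regions are understood as the maximal connected open sets on which it is affine. Montúfar et al. (2014, Theorem 4) showed that if all $n_l\ge d$, then some network with unrestricted signs and no skip connections has at least

$$M_d(\underline n)=B_d(n_L)\prod_{l<L}\lfloor n_l/d\rfloor^d$$

linear regions. For equal widths $n$ and fixed $d,L$, both bounds have order $n^{dL}$.

### 2.2 The number of linear regions for convex outputs

Requiring only that the output be convex does not change this order. The following is a variant of the decomposition of a network into a difference of convex functions (Zhang et al., 2018). The proof is in Appendix B.

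**Proposition 1.** *Let all $n_l\ge d$. There is a network with widths $(n_1+1,\dots,n_L+1)$, unrestricted signs and no skip connections whose output $F$ is convex and satisfies $c(F)\ge M_d(\underline n)$.*

### 2.3 Input convex networks in the 1-dimensional case

On the line, the sign constraint has a drastic effect. We recall the elementary reason.

**Example 1.** Let $d=1$. If a convex function $g$ changes sign on a cell, then this cell contains an endpoint of the interval $\{g<0\}$. Hence each unit adds at most two cells, and each unit of the first layer adds at most one. Therefore

$$c(\mathcal H_1^{\mathrm{dense}}(\underline n))\le1+n_1+2(n_2+\dots+n_L).$$

Equality holds. Take the units $\mathrm{ReLU}(x-j)$, $0\le j<n_1$, in the first layer. In later layers take $\mathrm{ReLU}(|x|-r)$ with distinct $r>n_1$, using $|x|=2\,\mathrm{ReLU}(x)-x$. Let $F$ be the sum of all units.

## 3 An upper bound from the cells met by a convex surface

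In this section, we extend the counting of Example 1 to every dimension. We need the following bound, whose proof is in Appendix C. No general position is assumed.

**Proposition 2.** *Let $g\colon\mathbb{R}^d\to\mathbb{R}$ be convex and let $n\ge1$. In an arrangement of at most $n$ hyperplanes, $g$ changes sign on at most $2B_{d-1}(n-1)$ chambers.*

Applying this inside each cell, we obtain the following estimate.

**Theorem 1.** *For all $d$ and $\underline n$, we have $c(\mathcal H_d^{\mathrm{dense}}(\underline n))\le N_d(\underline n)$.*

*Proof.* Put $Z_l=\prod_{i\le l}2B_{d-1}(n_i-1)$, with $Z_0=1$. We first show that every convex function $g\colon\mathbb{R}^d\to\mathbb{R}$ changes sign on at most $Z_l$ cells of $\mathcal C_l$.

This is clear for $l=0$. If $g$ changes sign on a cell of $\mathcal C_l$, then it also changes sign on the cell $C\in\mathcal C_{l-1}$ containing it. By induction there are at most $Z_{l-1}$ such $C$. The cells of $\mathcal C_l$ inside $C$ lie in distinct chambers of an arrangement of at most $n_l$ hyperplanes. By Proposition 2, $g$ changes sign on at most $2B_{d-1}(n_l-1)$ of them. This proves the claim.

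For $C\in\mathcal C_{l-1}$, let $m_C\le n_l$ be the number of functions $g_{l,j}$ that change sign on $C$. Since each $g_{l,j}$ is convex, the claim gives

$$\sum_{C\in\mathcal C_{l-1}}m_C\le n_lZ_{l-1}.$$

The differences $B_d(m+1)-B_d(m)=B_{d-1}(m)$ are nondecreasing in $m$, and $B_d(0)=1$. Hence $B_d(m)-1\le\frac mn(B_d(n)-1)$ for $0\le m\le n$. It follows that

$$|\mathcal C_l|-|\mathcal C_{l-1}|\le\sum_{C\in\mathcal C_{l-1}}\bigl(B_d(m_C)-1\bigr)\le\bigl(B_d(n_l)-1\bigr)Z_{l-1}.$$

Summing over $l$ gives $c(F)\le|\mathcal C_L|\le N_d(\underline n)$. $\square$

The proof uses the sign constraint only through the convexity of the functions $g_{l,j}$. Thus the bound also holds for any other way of keeping all preactivations convex.

## 4 Deep models attaining the bound

In this section, we construct ICNNs whose layers fold the input space, although all their weights are positive.

### 4.1 Folding with positive weights

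We measure the number of sheets of a fold by counting preimages of the origin.

**Definition 1.** A *block of size $n$* on $\mathbb{R}^m$ is a map $\Phi\colon\mathbb{R}^m\to\mathbb{R}^m$ of the form

$$\Phi(u)=Au+b+\sum_{j=1}^nc_j\,\mathrm{ReLU}(w_j^\top u+\beta_j).$$

It is *positive* if all entries of $A$, of the $c_j$ and of the $w_j$ are positive. A zero $u$ of $\Phi$ is *regular* if no $w_j^\top u+\beta_j$ vanishes and the Jacobian of $\Phi$ at $u$ is invertible. We denote by $\tau_m(n)$ the maximal number of regular zeros of a block of size $n$ on $\mathbb{R}^m$, with no restriction on signs.

On the set where the $w_j^\top u+\beta_j$ have prescribed nonzero signs, $\Phi$ is a single affine map. This set therefore contains at most one regular zero. The zero of an invertible affine map depends continuously on its coefficients, so regular zeros persist under small changes of the parameters. Also, $\tau_m(n)$ is nondecreasing in $n$.

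We first estimate $\tau_m$. Part (1) below is the coordinatewise folding of Montúfar et al. (2014). Part (2) is needed for the leading constant.

**Lemma 1.** *Let $m\ge1$.*

1. *For integers $k_1,\dots,k_m\ge0$, we have $\tau_m(k_1+\dots+k_m)\ge\prod_i(k_i+1)$.*
2. *For integers $K\ge m$ and $t\ge1$, we have $\tau_m(K(t+3))\ge\binom Km t^m$. In particular, for fixed $m$,*
$$\tau_m(n)\ge\bigl(1-O(n^{-1/2})\bigr)\frac{n^m}{m!}.$$

*Proof.* (1) The function

$$\psi_k(s)=s-\tfrac12+2\sum_{j=1}^k(-1)^j\,\mathrm{ReLU}(s-j)$$

vanishes at $\frac12,\frac32,\dots,k+\frac12$, with slope $\pm1$. Take the block $(\psi_{k_1}(y_1),\dots,\psi_{k_m}(y_m))$.

(2) Let $\varphi\colon\mathbb{R}\to\mathbb{R}$ vanish outside $(0,t+2)$, take the value $(-1)^j$ at $j=1,\dots,t+1$, and be affine between consecutive integers. It is a linear combination of the $t+3$ functions $\mathrm{ReLU}(s-j)$, $0\le j\le t+2$. It vanishes with nonzero slope at the $t$ points of $J=\{\frac32,\dots,t+\frac12\}$.

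Choose affine functions $a_1,\dots,a_K$ on $\mathbb{R}^m$ such that any $m$ of them have exactly one common zero and no $m+1$ of them have a common zero. Choose $v_1,\dots,v_K\in\mathbb{R}^m$ such that any $m$ of them are linearly independent. For $\delta>0$, consider the block

$$\Psi(y)=\sum_{i=1}^Kv_i\,\varphi(a_i(y)/\delta)$$

of size $K(t+3)$. For each $m$-element set $I\subset\{1,\dots,K\}$, there are $t^m$ points $y$ with $a_i(y)/\delta\in J$ for all $i\in I$. As $\delta\to0$, they tend to the common zero of the $a_i$ with $i\in I$. Hence, for small $\delta$, they satisfy $|a_k(y)|>(t+2)\delta$ for all $k\notin I$.

Near such a point, the terms with $k\notin I$ vanish identically. Thus $\Psi(y)=0$, no unit is at its breakpoint, and the Jacobian

$$\delta^{-1}\sum_{i\in I}\varphi'(a_i(y)/\delta)\,v_i(\nabla a_i)^\top$$

is invertible. Different sets $I$ give different points, so there are at least $\binom Km t^m$ regular zeros. For the last assertion, take $K=\lfloor\sqrt n\rfloor$ and $t=K-3$. $\square$

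Next we remove the negative weights. This takes one more dimension and one more unit, and it doubles the number of zeros.

**Lemma 2.** *Let $d\ge2$ and $n\ge1$. There is a positive block of size $n$ on $\mathbb{R}^d$ that has at least $2\tau_{d-1}(n-1)$ regular zeros and whose $n$ hyperplanes are in general position.*

*Proof.* Let $\Psi$ be a block of size $n-1$ on $\mathbb{R}^{d-1}$ with $\tau_{d-1}(n-1)$ regular zeros. By the identity $\mathrm{ReLU}(h)=h+\mathrm{ReLU}(-h)$, we may assume that the first entry of each of its vectors $w_j$ is nonnegative. Let $R$ exceed the first coordinate $y_1$ of every regular zero $y$ of $\Psi$. For $(\xi,y)\in\mathbb{R}\times\mathbb{R}^{d-1}$, put

$$\Phi(\xi,y)=\bigl(\Psi(y),\;2\,\mathrm{ReLU}(\xi)-\xi+y_1-R\bigr).$$

This is a block of size $n$, and its last coordinate equals $|\xi|+y_1-R$. Each regular zero $y$ of $\Psi$ gives two zeros $(\pm(R-y_1),y)$ of $\Phi$. They are regular, because $\xi\ne0$ there and the Jacobian determinant is $\pm\det D\Psi(y)$.

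Now let $A,c_j,w_j$ denote the parameters of $\Phi$. Put $p=(0,\dots,0,1)^\top$ and $q=(1,2,0,\dots,0)^\top$. By construction,

$$p^\top Aq=-1+2=1,\qquad p^\top c_j\ge0,\qquad q^\top w_j\ge0.$$

Adding a small positive multiple of $p$ to each $c_j$, and of $q$ to each $w_j$, makes both inequalities strict. The regular zeros persist.

Let $\mathbf 1$ be the all-one vector. For $\varepsilon>0$, the matrices $P=\mathbf 1p^\top+\varepsilon I$ and $Q=q\mathbf 1^\top+\varepsilon I$ are invertible. Hence the block $u\mapsto P\Phi(Qu)$ has as many regular zeros as $\Phi$. As $\varepsilon\to0$, its parameters satisfy

$$PAQ\to\mathbf 1\mathbf 1^\top,\qquad Pc_j\to(p^\top c_j)\mathbf 1,\qquad Q^\top w_j\to(q^\top w_j)\mathbf 1.$$

It is therefore positive for small $\varepsilon$. A last small perturbation puts its hyperplanes in general position while keeping positivity and the regular zeros. $\square$

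### 4.2 Stacking the blocks

We now compose the blocks of Lemma 2. See Appendix A for a numerical example. For $d\ge2$, put

$$V_d(\underline n)=1+\sum_{l=1}^L\bigl(B_d(n_l)-1\bigr)\prod_{i<l}2\tau_{d-1}(n_i-1).$$

**Theorem 2.** *For all $d\ge2$ and all $\underline n$,*

$$c(\mathcal H_d^{\mathrm{dense}}(\underline n))\ge V_d(\underline n),\qquad c(\mathcal H_d^{\mathrm{mon}}(n_1+d,\dots,n_L+d))\ge V_d(\underline n).$$

*Proof.* Let $\Phi_l$ be a block of size $n_l$ given by Lemma 2, and put $s_l=2\tau_{d-1}(n_l-1)$. For positive numbers $\rho_l$ to be chosen, define

$$U_0(x)=x,\qquad U_l=\rho_l\,\Phi_l\circ U_{l-1},\qquad F=\mathbf 1^\top U_L.$$

The units of layer $l$ are those of $\Phi_l$, evaluated at $U_{l-1}(x)$. By expanding the recursion, we see that each $g_{l,j}$, and also $F$, is a constant plus a combination of all inputs and all units of earlier layers with *strictly positive* coefficients. Thus $F\in\mathcal H_d^{\mathrm{dense}}(\underline n)$. Moreover, each $g_{l,j}$ is strictly increasing in the direction $\mathbf 1$, so its zero set is closed and has empty interior.

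A *pattern of length $l$* is the vector of signs of all $g_{i,j}(x)$, $i\le l$, at a point $x$ where none of them vanishes. The points with a given pattern form an open set, on which $U_l$ is a single affine map. We call the pattern *good* if this affine map is invertible and has a zero in that set. The patterns of length $l$, and which of them are good, do not depend on $\rho_l$.

We claim that $\rho_1,\dots,\rho_{l-1}$ can be chosen so that there are at least $V_d(n_1,\dots,n_l)$ patterns of length $l$, of which at least $s_1\cdots s_l$ are good. For $l=1$, this is Lemma 2.

Assume the claim for some $l<L$. Choose one point in each of the $B_d(n_{l+1})$ chambers of $\Phi_{l+1}$, taking the regular zero whenever the chamber contains one. Let $Y$ be this finite set. The map $\Phi_l\circ U_{l-1}$ sends the set of each good pattern onto a neighborhood of the origin. Hence, for large $\rho_l$, the image of each such set under $U_l$ contains $Y$.

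It follows that each good pattern has $B_d(n_{l+1})$ extensions of length $l+1$. At least $s_{l+1}$ of them are good, since a composition of invertible affine maps is invertible. Every other pattern has at least one extension, because the zero sets of the $g_{l+1,j}$ cannot cover an open set. The number of patterns therefore increases by at least

$$\bigl(B_d(n_{l+1})-1\bigr)s_1\cdots s_l,$$

which proves the claim. Put $\rho_L=1$.

Choose one point for each pattern of length $L$, and let $x,x'$ be two of these points. After exchanging them if necessary, some unit satisfies $g_{l,j}(x)>0>g_{l,j}(x')$. Then $z_{l,j}$ vanishes near $x'$ and is positive at $x$, so it is not affine on the segment $[x,x']$. By $(*)$, neither is $F$. Since linear regions are convex, no linear region contains two of the chosen points. This proves the first inequality.

For the second, let $D$ be a closed ball containing the chosen points. Take $T$ so large that $U_{l-1}+T\mathbf 1\ge0$ on $D$ for all $l\le L$. Add to layer $l$ the $d$ units $\mathrm{ReLU}(U_{l-1}+T\mathbf 1)$, and evaluate the affine part of $\Phi_l$ at these units minus $T\mathbf 1$. Now each layer reads only the preceding one, with nonnegative weights, and the same holds for the output. The new output is convex and agrees with $F$ on $D$. Hence it is not affine on any of the segments $[x,x']$, and the same count applies. $\square$

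### 4.3 Comparison of the upper and lower bounds

The expressions $V_d$ and $N_d$ differ only in that $\tau_{d-1}$ replaces $B_{d-1}$. Lemma 1 compares these two quantities, and we obtain our main result.

**Theorem 3.** *Let $d\ge2$.*

1. *If $d=2$, or if $n_l\le d$ for all $l<L$, then $c(\mathcal H_d^{\mathrm{dense}}(\underline n))=N_d(\underline n)$. In particular,*
$$c(\mathcal H_2^{\mathrm{dense}}(\underline n))=1+\sum_{l=1}^L2^{l-1}n_1\cdots n_{l-1}\binom{n_l+1}2,$$
*and $c(\mathcal H_d^{\mathrm{dense}}(\underline n))=2^{n_1+\dots+n_L}$ whenever all widths are at most $d$.*

2. *For all $\underline n$,*
$$e^{-(d-1)(L-1)}N_d(\underline n)\le c(\mathcal H_d^{\mathrm{dense}}(\underline n))\le N_d(\underline n).$$

3. *Fix $d$ and $L$, and let $\nu=\min_ln_l\to\infty$. Each of the classes $\mathcal H=\mathcal H_d^{\mathrm{mon}}(\underline n)$, $\mathcal H_d^{\mathrm{icnn}}(\underline n)$, $\mathcal H_d^{\mathrm{dense}}(\underline n)$ satisfies*
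$$c(\mathcal H)=\bigl(1+O(\nu^{-1/2})\bigr)\sum_{l=1}^L\frac{n_l^d}{d!}\prod_{i<l}\frac{2n_i^{d-1}}{(d-1)!}.$$

*Proof.* Put $m=d-1$.

(1) Lemma 1(1) gives $\tau_1(k)\ge k+1=B_1(k)$. It also gives $\tau_m(k)\ge2^k=B_m(k)$ for $k\le m$. In both cases of the statement we therefore have $V_d(\underline n)\ge N_d(\underline n)$, and Theorems 1 and 2 give equality. For $d=2$, we have $2B_1(n-1)=2n$ and $B_2(n)-1=\binom{n+1}2$. If all widths are at most $d$, then (1.1) is the telescoping sum $1+\sum_l(2^{n_l}-1)2^{n_1+\dots+n_{l-1}}$.

(2) For $k\ge m$, Lemma 1(1) and the standard bound $B_m(k)\le(ek/m)^m$ give

$$\tau_m(k)\ge(\lfloor k/m\rfloor+1)^m\ge(k/m)^m\ge e^{-m}B_m(k).$$

For $k<m$, we have already seen that $\tau_m(k)\ge B_m(k)$. Each term of $V_d$ contains at most $L-1$ factors $\tau_m$, so $V_d\ge e^{-m(L-1)}N_d$.

(3) For $\nu>d$, Theorems 1 and 2 show that all three numbers lie between $V_d(n_1-d,\dots,n_L-d)$ and $N_d(\underline n)$. Both $B_d(n)-1$ and $B_d(n-d)-1$ equal $(1+O(1/n))\,n^d/d!$. Similarly, $B_m(n-1)=(1+O(1/n))\,n^m/m!$. By Lemma 1(2),

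$$\tau_m(n-d-1)\ge\bigl(1-O(n^{-1/2})\bigr)\frac{n^m}{m!}.$$

Substituting these estimates term by term proves the assertion.$\square$

For equal widths $n$, the term $l=L$ dominates in (3), which gives the formula in the abstract. By Proposition 1 and (2.2), convex functions represented by unconstrained networks of the same shape have up to $\Theta(n^{dL})$ regions. Enforcing convexity through signs therefore reduces the maximal number of regions by a factor of order exactly $n^{L-1}$.

### 4.4 A benefit of depth for input convex models

A shallow network with two inputs and $N$ units has at most $B_2(N)=O(N^2)$ regions. By Theorem 3(1), the same units arranged in a deep ICNN with skip connections can give $2^N$ regions. By (2.2), no network with $N$ units has more cells, whatever its signs and input dimension.

Skip connections are not needed for exponential growth. Since $\tau_1(0)=1$, we have $V_2(1,\dots,1)=2^L$. Theorem 2 then gives $F\in\mathcal H_2^{\mathrm{mon}}(3,\dots,3)$ with $c(F)\ge2^L$. If an arbitrary network with $L'$ hidden layers of width at most $w$ represents $F$, then (2.2) gives

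$$2^L\le B_2(w)^{L'}\le(w+1)^{2L'}.$$

We have proved the following.

**Theorem 4.** *For every $L$, there is a convex function on $\mathbb{R}^2$ represented by a network with $L$ hidden layers of width $3$, nonnegative weights and no skip connections, such that every ReLU network with $L'$ hidden layers representing it has width at least $2^{L/(2L')}-1$. This holds even if the latter network has arbitrary signs and skip connections.*

## 5 Conclusion

We determined the maximal number of linear regions of wide input convex networks, including the leading constant, for every depth and every input dimension $d\ge2$. For the model with all skip connections, we also found the exact value in the plane and for widths at most $d$. The number of regions is linear in the depth on the line, and it can be exponential as soon as there are two inputs.

We have not determined the exact value for $d\ge3$ at arbitrary finite widths, or for the two models with restricted connections. Our results concern exact representation. The regions we construct can be very small, and we do not claim a corresponding gain in uniform approximation.

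## Appendix A. Illustrations and examples

We give a planar network with one unit per layer and the same nonnegative integer weights in every block. Put

$$\Phi(u_1,u_2)=8\,\bigl(u_1+u_2,\;u_2+2\,\mathrm{ReLU}(u_1)-1\bigr).$$

The equation $\Phi(u)=v$ is equivalent to

$$|u_1|=1+\frac{v_2-v_1}8,\qquad u_2=\frac{v_1}8-u_1.$$

If $v\in[-2,2]^2$, this gives $\frac12\le|u_1|\le\frac32$ and $|u_2|\le\frac74$. Thus every point of the square has two preimages in the square, one with $u_1>0$ and one with $u_1<0$. Taking preimages $L$ times, we see that all $2^L$ patterns occur in the $L$-fold composition $\Phi^{\circ L}$.

Each of the $L$ units has a positive coefficient in $F=\mathbf 1^\top\Phi^{\circ L}$. By the segment argument in the proof of Theorem 2, and by (2.2), the convex function $F$ has exactly $2^L$ linear regions.

## Appendix B. Proof of Proposition 1

Take a network without skip connections, with widths $\underline n$, whose output $f$ has at least $M_d(\underline n)$ linear regions. Let $\kappa\ge1$ bound the absolute values of its weights. Define

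$$G_1=\sum_jz_{1,j},\qquad G_l=(2\kappa n_l+1)\,G_{l-1}+\sum_jz_{l,j}\quad(l\ge2).$$

We show by induction that $G_l+\sum_ja_jz_{l,j}$ is convex whenever all $|a_j|\le1$. For $l=1$, it is a nonnegative combination of convex functions.

For $l\ge2$, the induction hypothesis shows that $\kappa G_{l-1}$ and $\kappa G_{l-1}+g_{l,j}$ are convex. Their maximum $\kappa G_{l-1}+z_{l,j}$ is convex as well. Now

$$G_l+\sum_ja_jz_{l,j}=\sum_j(1+a_j)\bigl(\kappa G_{l-1}+z_{l,j}\bigr)+\Bigl(2\kappa n_l+1-\kappa\sum_j(1+a_j)\Bigr)G_{l-1},$$

where all coefficients are nonnegative and the last is at least $1$. This completes the induction.

Put $F=G_L$. Since $G_{l-1}\ge0$, one additional unit in layer $l$ carries its value. Thus $F$ is represented with widths $n_l+1$ and no skip connections.

Suppose that $G_l$ is affine on a convex set. The identity above with all $a_j=0$, together with $(*)$, shows that $G_{l-1}$ and all $z_{l,j}$ are affine there. For $l=1$, the same conclusion about the units follows directly from $(*)$. Hence $f$ is affine on every linear region of $F$. The interiors of these regions are connected and have dense union, so $f$ has at most $c(F)$ linear regions. $\square$

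## Appendix C. Proof of Proposition 2

We count components on the boundary of a convex body by the classical deletion and restriction argument.

We may assume that $g$ changes sign on some chamber. In each such chamber $D$, choose points $a_D,b_D$ with $g(a_D)<0<g(b_D)$. Let $K$ be the intersection of $\{g\le0\}$ with a large closed ball. Then $K$ is compact and convex, contains every $a_D$ in its interior, and contains no $b_D$.

These properties persist if we dilate $K$ slightly about an interior point. A given affine subspace meets the dilated body without meeting its interior for at most one dilation factor. We may therefore assume the following condition.

> (T) Every intersection of hyperplanes of the arrangement that meets $K$ also meets the interior of $K$.

Each segment $[a_D,b_D]$ meets $\partial K$ inside $D$. Thus it suffices to prove the next claim.

**Claim.** *Let $K$ be a compact convex set with nonempty interior in a $d$-dimensional affine space, and let $n\ge1$. Removing at most $n$ hyperplanes satisfying* (T) *from $\partial K$ leaves at most $2B_{d-1}(n-1)$ connected components.*

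For $d=1$, the boundary consists of two points, and the claim holds. For $d\ge2$, we use induction on $n$, simultaneously for all dimensions.

Discard the hyperplanes that miss $K$. If none remains, there is one component. Otherwise, choose a hyperplane $H$ of the arrangement and, by (T), a point $o\in H$ interior to $K$. Radial projection from $o$ is a homeomorphism from $\partial K$ to a round sphere, and it sends $H\cap\partial K$ to an equator. For $n=1$, the two open hemispheres give the claim.

Let $n\ge2$. Let $X$ be $\partial K$ with the other hyperplanes removed, and put $Y=X\cap H$. By induction, $X$ has at most $2B_{d-1}(n-2)$ components. The set $Y$ is the relative boundary of $K\cap H$ with at most $n-1$ hyperplanes of $H$ removed. Condition (T) holds for this restricted arrangement, because the relative interior of $K\cap H$ is the intersection of $H$ with the interior of $K$. Hence $Y$ has at most $2B_{d-2}(n-2)$ components.

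We identify $\partial K$ with the round sphere. Since $X$ is open, every point of $Y$ is the center of a small spherical cap contained in $X$. The equator divides this cap into two connected halves. The two components of $X\setminus H$ containing these halves are locally constant as the point moves in $Y$, so they depend only on its component in $Y$.

We thus obtain a multigraph whose vertices are the components of $X\setminus H$ and whose edges are the components of $Y$. For each connected component of this graph, the union of its vertex sets and edge sets is a nonempty open subset of $X$. These unions partition $X$, so the graph has at most as many connected components as $X$.

In any graph, the number of vertices is at most the number of connected components plus the number of edges. Therefore $X\setminus H$ has at most

$$2B_{d-1}(n-2)+2B_{d-2}(n-2)=2B_{d-1}(n-1)$$

components. This proves the claim and the proposition. $\square$
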